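# Low-Rank PSD Approximation from 2k/ε + k Columns in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to approximate a symmetric, possibly indefinite, matrix by a low-rank positive semidefinite (PSD) matrix built from an asymptotically optimal number of its columns. Given symmetric $A\in\mathbb R^{n\times n}$, a rank $k$, and $\varepsilon\in(0,1]$, our algorithm selects a matrix $B$ of at most $\lceil 2k/\varepsilon\rceil+k+1$ columns of $A$ and computes a rank-$k$ PSD matrix $U$. With probability $9/10$, $\|A-BUB^\top\|_F^2\le(1+\varepsilon)\|A-A_{k,+}\|_F^2$, where $A_{k,+}$ is the rank-$k$ PSD matrix nearest to $A$. The running time is $O(\mathtt{nnz}(A))+\mathrm{poly}(k/\varepsilon)$. Clarkson and Woodruff obtained this error with $O(k/\varepsilon)$ columns, in time $O(\mathtt{nnz}(A)\log n)+n\,\mathrm{poly}((\log n)k/\varepsilon)+\mathrm{poly}(k/\varepsilon)$. Both terms of our column count are sharp: $2k/\varepsilon$ columns are known to be necessary, and we show that $(2/\varepsilon+1-o(1))k$ are necessary for fixed $\varepsilon$ as $k\to\infty$. With any constant fraction of extra columns, the exponent of $k$ in the running time comes arbitrarily close to that of matrix multiplication. The same results hold for symmetric rank-$k$ approximation. We also show that ordinary volume sampling needs $\Omega(\varepsilon^{-6/5})$ columns to reach this error in expectation, already for $k=1$.

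## 1 Introduction

Covariance, kernel and similarity matrices are often replaced by low-rank approximations, and the methods that use these approximations often need them to be PSD. The input itself may be indefinite, because of noise or because of the similarity measure. Approximations of the form $BUB^\top$, with $B$ a set of columns of the input $A$, are especially convenient. They inherit the sparsity of $A$, and are described by a list of indices and a small matrix.

Two costs matter: the number of columns, and the time to find them. Clarkson and Woodruff [8] showed that for every symmetric $A$, some $O(k/\varepsilon)$ columns support a rank-$k$ PSD approximation whose squared Frobenius error is within $1+\varepsilon$ of optimal. Their algorithm takes time
$$O(\mathtt{nnz}(A)\log n)+n\,\mathrm{poly}((\log n)k/\varepsilon)+\mathrm{poly}(k/\varepsilon),$$
where $\mathtt{nnz}(A)$ counts the nonzero entries, and they suggested that the first logarithm could be removed. To our knowledge, theirs is the best published result for this problem.

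More is known about neighboring problems. Guruswami and Sinop [15] showed by volume sampling that $k/\varepsilon+k-1$ columns suffice for the one-sided approximation $BB^+A$. Wang, Luo and Zhang [24] studied $BUB^\top$ with no constraint on the rank or sign of $U$. They showed that $(3+o(1))k/\varepsilon$ columns give a factor $1+\varepsilon$ in the unsquared norm, and that $2k/\varepsilon$ are necessary for that factor in the squared norm. Nyström methods for indefinite matrices are analyzed in [19, 6], mainly in the nuclear norm and without a PSD constraint on the output.

As for running time, logarithmic factors have been removed from the leading term for column sampling [10], for CUR decomposition [22], and for unconstrained low-rank approximation [7]. These bounds retain an additive term at least $nk$. Sublinear time is possible when the input is promised to be PSD [18, 2]. Without such a promise it is not, since one hidden pair of large entries can determine the answer.

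### 1.1 Our results

Our main theorem improves both costs. Below, "rank $k$" means rank at most $k$, and $\omega$ is the exponent of dense linear algebra (see §2).

**Theorem 1** *[PSD case of Theorem 15] Fix $\alpha>0$. Given symmetric $A\in\mathbb R^{n\times n}$, an integer $k\ge1$, and $\varepsilon,\delta\in(0,1]$, we can find a matrix $B$ of at most $\lceil(2+\delta)k/\varepsilon\rceil+k$ columns of $A$, and a rank-$k$ PSD matrix $U$, such that with probability at least $9/10$,*
$$\|A-BUB^\top\|_F^2\le(1+\varepsilon)\|A-A_{k,+}\|_F^2 .$$
*The time is $O(\mathtt{nnz}(A))+k^{\omega+\alpha}\mathrm{poly}(1/(\delta\varepsilon))$. In particular, $\lceil2k/\varepsilon\rceil+k+1$ columns suffice in time $O(\mathtt{nnz}(A))+\mathrm{poly}(k/\varepsilon)$.*

Compared with the main theorem of [8]:

- the number of columns is within an additive $k+1$ of the worst-case optimum, rather than within a constant factor;
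- the leading term of the time is $O(\mathtt{nnz}(A))$, with a constant independent of $k$, $\varepsilon$ and $\delta$;
- no other term depends on $n$, so the time is linear even for very sparse inputs, when $k/\varepsilon$ is at most a small power of $n$;
- for fixed $\delta$, the exponent of $k$ is arbitrarily close to $\omega$.

The same algorithm handles symmetric approximation. Write $A_{-k}$ for the difference between $A$ and its best rank-$k$ approximation.

**Theorem 2** *[Symmetric case of Theorem 15] With the column count, time and probability of Theorem 1, we can find $B$ and a symmetric rank-$k$ matrix $U$ with $\|A-BUB^\top\|_F^2\le(1+\varepsilon)\|A_{-k}\|_F^2$.*

Behind both results is a bound that holds for all ranks at once.

**Theorem 3** *[Restating Theorem 16] For symmetric $A$ and an integer $c\ge1$, there is a random matrix $B$ of at most $c$ columns of $A$ such that, for all $k\ge1$ and $0\le j<c$,*
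$$\mathbb E\min_{U\succeq0,\ \mathrm{rk}(U)\le k}\|A-BUB^\top\|_F^2\le\|A-A_{k,+}\|_F^2+\frac{2k}{c-j}\|A_{-j}\|_F^2 .$$

Let $c^*(k,\varepsilon)$ be the least number of columns with which the error bound of Theorem 1 can be met for every symmetric $A$, regardless of running time.

**Theorem 4** *[Restating Theorem 18] We have $2k/\varepsilon\le c^*(k,\varepsilon)\le\lceil2k/\varepsilon\rceil+k$. For every fixed $\varepsilon$, $c^*(k,\varepsilon)/k\to2/\varepsilon+1$ as $k\to\infty$.*

The first inequality is due to [24].

One might expect Theorem 3 to follow from volume sampling, as in [15]. Theorem 19 rules this out. On some indefinite inputs, the expected relative excess error of $c$ volume-sampled columns is $\Omega(c^{-5/6})$, so even the rate is wrong.

### 1.2 Techniques, and Outline

Suppose the selected columns span $u+z$, where $u$ is an eigenvector with a large positive eigenvalue. For PSD input it is enough that $z$ be short. For indefinite input, a short $z$ along a very negative eigenvector can cancel the contribution of $u$. We therefore control $\|z\|$ and $\|Az\|$ together.

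To do so we use a determinantal distribution with a threshold $\gamma$. Singular directions with $\sigma^2>\gamma$ are always included. The others get weight $f=x+x^2$, where $x=\sigma^2/\gamma$; volume sampling would use the weight $x$. The extra term costs nothing in the worst case, because a direction of weight $f$ uses about $f/(1+f)\le x$ columns. In §3 we show that each squared eigenvalue then loses at most $2\gamma$ on average, and that this survives a spectral perturbation.

The distribution is a partial projection process in the sense of Tremblay et al. [23]. Expressing an expected error as a ratio of elementary symmetric polynomials follows [15], and related interpolation identities appear in [1, 14, 4]. The new ingredients are the choice of weights and the eigenvalue argument of Lemma 12.

In §4 we reduce $A$ to a matrix whose size does not depend on $n$. We use ridge leverage scores [10] and sketched two-sided regression [5, 8]. The scores are estimated with a constant number of Gaussian vectors, as proposed at the end of [8]. Some estimates are then much too small, but the affected columns have negligible total score. No dense matrix with $n$ rows is ever formed.

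The algorithm is assembled in §5, Theorem 3 is proved in §6, and the lower bounds are in §7.

## 2 Notation and Preliminaries

For a matrix $X$, let $\sigma_i(X)$ be its singular values in decreasing order, $X^+$ its pseudo-inverse, and $X_R$ its columns indexed by $R$. Let $X_k$ be a best rank-$k$ approximation and $X_{-k}=X-X_k$. Projections are orthogonal, and $\bar P=I-P$. We write $\pm X\preceq Y$ for $-Y\preceq X\preceq Y$. A *sampling matrix* has as its columns positive multiples of distinct standard basis vectors.

For symmetric $M$, the matrix $[M]_{k,+}=M_{k,+}$ keeps the $k$ largest positive terms of the eigendecomposition, or all positive terms if there are fewer. It is a nearest rank-$k$ PSD matrix [8, Lemma 19].

Throughout, $\mathcal K$ is either the class of symmetric rank-$k$ matrices or the class of PSD rank-$k$ matrices. Both are closed under $Y\mapsto ZYZ^\top$. Let $[M]_{\mathcal K}$ be $M_k$ or $M_{k,+}$ accordingly, and let $\Delta(M)=\|M-[M]_{\mathcal K}\|_F^2\ge\|M_{-k}\|_F^2$. By the Pythagorean theorem, among members of $\mathcal K$ with columns in the range of a projection $P$, a nearest one to $M$ is $[PMP]_{\mathcal K}$, and
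$$\|M-[PMP]_{\mathcal K}\|_F^2=\|M\|_F^2-\|[PMP]_{\mathcal K}\|_F^2. \tag{1}$$

The input is a list of nonzero entries. We discard zero rows and columns, so $n\le\mathtt{nnz}(A)$. We count arithmetic operations and, as is customary, treat dense factorizations as exact. Let $\omega\in(2,3]$ be such that products, inverses, SVDs and symmetric eigendecompositions of order $m$ cost $O(m^\omega)$. Up to logarithmic factors in the precision, any $\omega$ above the matrix multiplication exponent qualifies [3]. Constants may depend on the fixed $\alpha\in(0,1]$, except that the constant in an exponent $O(\alpha)$ is absolute.

We use three known results.

**Fact 5 (Sparse embeddings; [9], [11, Theorem 1 and §2.1])** *For $d\ge1$ and $\varphi\in(0,1/2)$, there is a random matrix $\Pi$ with $O(d(d/\varphi)^{2\alpha})$ rows, $O(1)$ nonzeros per column, and $\mathbb E\,\Pi^\top\Pi=I$, such that each fixed $H$ satisfies, with probability at least $1-\varphi$,*
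$$\|H^\top(\Pi^\top\Pi-I)H\|_2\le\tfrac1{10}\left(\|H\|_2^2+\|H\|_F^2/d\right).$$

**Fact 6 ([21, Theorem 3.1])** *Let $y_1,\dots,y_N$ be independent copies of a random vector $y$ with $\|y\|^2\le L$ and $\|\mathbb E\,yy^\top\|_2\le1$. Then $\mathbb E\|\frac1N\sum_iy_iy_i^\top-\mathbb E\,yy^\top\|_2\le O(\sqrt{L\log N/N})$, provided this bound is below $1$.*

**Fact 7 ([8, proof of Lemma 8])** *For symmetric $A$ and any projection $P$,*
$$\|A-P[A]_{\mathcal K}P\|_F^2\le\Delta(A)+4k\|\bar PA\|_2^2.$$

## 3 Good Projections and Column Sets

We begin with the property we want from a random projection, and check that it gives good approximations. The rest of the section constructs column sets whose spans have this property.

**Definition 8 (Loss of a projection)** *A random projection $P$ has* loss $\ell$ *for a symmetric matrix $M$ if, for all integers $j\ge0$ and both signs $s=\pm1$,*
$$\mathbb E\|[sPMP]_{j,+}\|_F^2\ge\|[sM]_{j,+}\|_F^2-j\ell.$$

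**Lemma 9** *If $P$ has loss $\ell$ for $M$, then $\mathbb E\|M-[PMP]_{\mathcal K}\|_F^2\le\Delta(M)+k\ell$.*

**Proof:** The PSD case is immediate from (1). For the symmetric case, suppose $M_k$ has $j$ positive and $j'$ negative eigenvalues, so that $j+j'\le k$. Then
$$\|(PMP)_k\|_F^2\ge\|[PMP]_{j,+}\|_F^2+\|[-PMP]_{j',+}\|_F^2 .$$
The right side has expectation at least $\|M_k\|_F^2-k\ell$. Apply (1). ■

The next lemma is a form of Darroch's rule for the mode of a sum of Bernoulli variables [12]. We include a short proof.

**Lemma 10** *Let $e_j$ be the elementary symmetric polynomials of positive numbers $f_1,\dots,f_m$. If $1\le d<m$ and $\sum_if_i/(1+f_i)\le d$, then $e_{d+1}\le e_d$.*

**Proof:** Let $t=e_{d+1}/e_d$. Fix $i$, and let $e'_j$ be the polynomials with $f_i$ omitted. Newton's inequalities give $e'_{d+1}e'_{d-1}\le(e'_d)^2$, so
$$e_{d+1}e'_{d-1}=(e'_{d+1}+f_ie'_d)e'_{d-1}\le e'_d(e'_d+f_ie'_{d-1})=e'_de_d .$$
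Thus $e'_d\ge te'_{d-1}$, and $e_d\ge(t+f_i)e'_{d-1}$. The quantities $f_ie'_{d-1}/e_d$ sum over $i$ to $d$, so $d\le\sum_if_i/(t+f_i)$. The hypothesis now forces $t\le1$. ■

**Lemma 11** *Let $C\in\mathbb R^{r\times N}$ and $\Sigma=CC^\top$. Suppose $\gamma>0$ and the integer $c$ satisfy*
$$\sum_i\min\{1,\sigma_i(C)^2/\gamma\}\le c. \tag{2}$$
*Let $H$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\gamma$. In $O((r+N)^\omega)$ time we can draw a set $R$ of at most $c$ column indices with the following property. For each $v$ in the range of $H$, there is a vector $w$, depending on $R$, such that $Hw=0$, $v+w\in\mathtt{colspace}(C_R)$, and*
$$\mathbb E\,w^\top(\gamma I+\Sigma)w\le\gamma^2\,v^\top\Sigma^+v .$$

**Proof:** Rescale so that $\gamma=1$. If $\mathrm{rk}(C)\le c$, take a basis of columns and $w=0$. Otherwise write the SVD as $C=\sum_{i=1}^{m}\sigma_ip_iq_i^\top$, with $m=\mathrm{rk}(C)>c$. Let $h=\mathrm{rk}(H)$ and $d=c-h$. By (2), $0<\sum_{i>h}\sigma_i^2\le d$. For $i>h$ put $f_i=\sigma_i^2+\sigma_i^4$. Since $f_i/(1+f_i)\le\sigma_i^2$, Lemma 10 gives $e_{d+1}\le e_d$ for these numbers.

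*The distribution.* Let $Q$ have rows $q_i^\top$. Draw $J\subseteq\{h+1,\dots,m\}$ of size $d$ with probability $\prod_{i\in J}f_i/e_d$. Then draw $R$ of size $c$ with probability $\det(Q_{[h]\cup J,R})^2$, where the subscripts list rows and columns. These squared minors sum to one by Cauchy–Binet.

Let $V$ be the first $h$ rows of $Q$, and let $D$ have rows $\sqrt{f_i}\,q_i^\top$ for $i>h$. By Cauchy–Binet again, $\Pr[R]=a_R/e_d$, where $a_R$ is the coefficient of $t^h$ in
$$\det(D_R^\top D_R+tV_R^\top V_R).$$
If $a_R>0$, then $V_R$ has rank $h$.

*An interpolation bound.* We claim that for every $b\in\mathbb R^h$,
$$\mathbb E\min_{V_Rx=b}\|D_Rx\|^2\le\|b\|^2. \tag{3}$$
Multiplying $V$ on the left by an orthogonal matrix preserves $a_R$ and the orthonormality of the rows of $Q$. So it suffices to treat $b=(1,0,\dots,0)^\top$.

Let $V'$ be $V$ without its first row, and let $a'_R\ge0$ be the coefficient of $t^{h-1}$ in $\det(D_R^\top D_R+tV_R'^\top V'_R)$. Cauchy–Binet gives $\sum_Ra'_R=e_{d+1}$.

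Fix $R$ with $a_R>0$, and let $x_1$ attain the minimum in (3). Choose $x_2,\dots,x_h$ with $V_R[x_1\cdots x_h]=I$. Let the columns of $W\in\mathbb R^{c\times d}$ be a basis of $\ker V_R$, scaled so that $[x_1\cdots x_h\ W]$ has determinant $\pm1$. In this basis the quadratic form $V_R^\top V_R$ is $\mathrm{diag}(I_h,0)$, and the form $V_R'^\top V_R'$ is $\mathrm{diag}(0,I_{h-1},0)$. Hence $a_R$ is the Gram determinant of $D_RW$, and $a'_R$ is that of $[D_Rx_1\ \ D_RW]$.

By optimality, $D_Rx_1$ is orthogonal to the columns of $D_RW$. So $a'_R=\|D_Rx_1\|^2a_R$, and the expectation in (3) is at most $e_{d+1}/e_d\le1$.

Now given $v$, set $b_i=p_i^\top v/\sigma_i$ for $i\le h$, so that $\|b\|^2=v^\top\Sigma^+v$. The minimizer $x$ in (3) has $HC_Rx=v$. Put $w=\bar HC_Rx$. By the choice of the $f_i$, we have $w^\top(I+\Sigma)w=\|D_Rx\|^2$, and the stated bound follows.

*Running time.* The set $J$ is drawn in $O(N^2)$ time from a table of elementary symmetric polynomials [16]. Given $J$, the set $R$ is a determinantal process whose marginal kernel is $K=\sum_{i\in[h]\cup J}q_iq_i^\top$. We sample it by block elimination [20]. Split the indices into halves, and sample the first half recursively from $K_{11}$. Let $I'$ be the diagonal indicator of the indices rejected there. Then sample the second half recursively from its conditional kernel $K_{22}-K_{21}(K_{11}-I')^{-1}K_{12}$. The cost satisfies $T(N)=2T(N/2)+O(N^\omega)$, so it is $O(N^\omega)$. ■

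We now turn to the eigenvalues. The basic case of the next lemma is $C=M$ and $\zeta=0$, where the loss is $2\gamma$. The fast algorithm needs the general case.

**Lemma 12** *In the setting of Lemma 11, let $P$ project onto $\mathtt{colspace}(C_R)$. Suppose $M$ is symmetric, $0\le\zeta\le1/8$, and*
$$\pm(M^2-\Sigma)\preceq\zeta(\Sigma+\gamma I).$$
*Then $P$ has loss $2\kappa\gamma$ for $M$, where $\kappa=(1+\zeta)(1+8\zeta)^2/(1-\zeta)$.*

**Proof:** Rescale so that $\gamma=1$. The hypothesis is the same for $M$ and $-M$, so we treat the sign $s=1$. Fix $j$. Among the $j$ largest eigenvalues of $M$, let $\lambda_1\ge\dots\ge\lambda_m$ be those exceeding $\sqrt{2\kappa}$. Let $U=[u_1\cdots u_m]$ hold orthonormal eigenvectors for them, and let $\Lambda=\mathrm{diag}(\lambda_i)$. Put $\theta_i=\sqrt{\lambda_i^2-2\kappa}$. Then $\sum_i\theta_i^2\ge\|M_{j,+}\|_F^2-2\kappa j$, so it suffices to prove
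$$\mathbb E\|[PMP]_{j,+}\|_F^2\ge\sum_{i\le m}\theta_i^2. \tag{4}$$
We may assume $m\ge1$.

*Step 1: test vectors.* Let $\Gamma=I+\Sigma$. By hypothesis $M^2-\Sigma=\Gamma^{1/2}\Phi\Gamma^{1/2}$ with $\|\Phi\|_2\le\zeta$, so
$$U\Lambda^2-\Sigma U=\Gamma^{1/2}\Phi\Gamma^{1/2}U. \tag{5}$$
Since $(1-\zeta)\Gamma\preceq I+M^2$ and $\lambda_i^2\ge2$, we have $\|\Gamma^{1/2}U\Lambda^{-1}\|_2\le\sqrt2$.

Multiply (5) by $\bar H$ on the left and by $\Lambda^{-1}$ on the right. The matrix $\bar H$ commutes with $\Sigma$, and $\Sigma\preceq I$ on its range. Therefore $\|\bar HU\Lambda\|_2\le\frac12\|\bar HU\Lambda\|_2+2\zeta$, which gives
$$\|\bar Hu_i\|\le4\zeta/\lambda_i,\qquad\|\bar HU\|_2^2\le8\zeta^2\le\zeta. \tag{6}$$

Let $v_i=Hu_i$ and $a_i=\lambda_i(v_i^\top\Sigma^+v_i)^{1/2}$. Take the inner product of column $i$ of (5) with $\Sigma^+v_i$. As $\Gamma\preceq2\Sigma$ on the range of $H$, we get $a_i^2-\|v_i\|^2\le2\zeta a_i$. Hence $a_i\le1+2\zeta$.

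Let $w_i$ be the vector that Lemma 11 gives for $v_i$, and define
$$y_i=v_i+w_i=u_i+z_i,\qquad z_i=w_i-\bar Hu_i .$$
Each $y_i$ lies in the range of $P$. By Lemma 11, (6) and the triangle inequality,
$$(\mathbb E\,z_i^\top\Gamma z_i)^{1/2}\le(1+2\zeta+4\sqrt2\,\zeta)/\lambda_i\le(1+8\zeta)/\lambda_i.$$
Since $I+M^2\preceq(1+\zeta)\Gamma$, it follows that
$$\mathbb E\,z_i^\top(I+M^2)z_i\le(1-\zeta)\kappa/\lambda_i^2. \tag{7}$$

*Step 2: partial sums of eigenvalues.* Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $PMP$. For $l\le m$, let $Y=[y_1\cdots y_l]$ and let $P_l$ project onto its columns. Since $Hy_i=Hu_i$, (6) gives $Y^\top Y\succeq Y^\top HY\succeq(1-\zeta)I$. So $P_l$ has rank $l$, and Ky Fan's maximum principle gives $\sum_{i\le l}\rho_i\ge\mathtt{tr}(P_lM)$.

Let $|M|=(M^2)^{1/2}$ and $T=(|M|-M)/2$. Then $0\preceq T\preceq|M|$, $Tu_i=0$, and $M\succeq\sum_{i\le l}\lambda_iu_iu_i^\top-T$. We also have $\|P_lu_i\|^2\ge1-\|z_i\|^2$ for $i\le l$, and
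$$\mathtt{tr}(P_lT)=\mathtt{tr}\big((Y^\top Y)^{-1}Y^\top TY\big)\le\frac1{1-\zeta}\sum_{i\le l}z_i^\top|M|z_i .$$
Together these give
$$\sum_{i\le l}\rho_i\ge\sum_{i\le l}\Big(\lambda_i-\frac{z_i^\top(\lambda_iI+|M|)z_i}{1-\zeta}\Big).$$

For $\lambda>0$ and real $x$ we have $|x|\le\frac1{4\lambda}+\lambda x^2$, and so $\lambda+|x|\le(\lambda+\frac1{4\lambda})(1+x^2)$. By (7), the $i$th summand therefore has expectation at least
$$\lambda_i-\frac\kappa{\lambda_i}-\frac\kappa{4\lambda_i^3}\ge\theta_i .$$
The last inequality uses $\kappa\ge1$ and $\sqrt{1-2x}\le1-x-x^2/2$, at $x=\kappa/\lambda_i^2\le1/2$. We conclude that $\sum_{i\le l}\mathbb E\rho_i\ge\sum_{i\le l}\theta_i$ for all $l\le m$.

*Step 3: squares.* The $\theta_i$ are nonnegative and nonincreasing, so summation by parts gives $\sum_i\theta_i\mathbb E\rho_i\ge\sum_i\theta_i^2$. Also $\max\{\rho_i,0\}^2\ge2\theta_i\rho_i-\theta_i^2$. Summing over $i\le m$ and taking expectations proves (4). ■

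## 4 Fast Reduction to a Small Matrix

Applying Lemma 11 to $A$ itself would be too slow. This section builds a small instance to which it can be applied instead. We first give a sampling routine, and then call it three times.

**Lemma 13** *Let $X\ne0$, $k\ge1$, $0<\xi\le1/50$, and $\tau=\|X_{-k}\|_F^2$. Let $\eta=\tau/k$ if $\tau>0$, and otherwise let $\eta$ be the least nonzero eigenvalue of $XX^\top$. Put $F=(XX^\top+\eta I)^{-1/2}X$.*

*In time $O(\mathtt{nnz}(X))+k^{\omega+O(\alpha)}\mathrm{poly}(1/\xi)$ we can compute a sampling matrix $S$ with at most $k^{1+O(\alpha)}\mathrm{poly}(1/\xi)$ columns. For any fixed matrix $E$ of compatible size, with probability at least $0.99$:*

- *(a) $\|F(SS^\top-I)F^\top\|_2\le\xi$, that is, $\pm(XSS^\top X^\top-XX^\top)\preceq\xi(XX^\top+\eta I)$;*
- *(b) $\tau/5\le\|(XS)_{-k}\|_F^2\le(1+6\xi)\tau$;*
- *(c) $\|F(SS^\top-I)E\|_F\le\xi\|E\|_F$.*

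**Proof:** Let $x_j$ and $f_j$ be the columns of $X$ and $F$. The ridge leverage scores are
$$\ell_j=\|f_j\|^2=\min_z\ \|z\|^2+\|x_j-Xz\|^2/\eta .$$
We have $\|F\|_2\le1$ and $\sum_j\ell_j\le k+\tau/\eta\le2k$.

*The algorithm.* Let $\varphi$ be a small constant times $\xi^2/k$. Draw $\Pi$ from Fact 5 with parameters $(k,\varphi)$, and say it has $m$ rows. Independently draw $\Pi'$ with parameters $(m,10^{-3})$, and a standard Gaussian matrix $G$ with $t=\lceil2/\alpha\rceil$ rows and $m$ columns. Compute
$$\tilde X=\Pi X,\qquad\bar X=\tilde X\Pi'^\top,\qquad\bar\eta=\|\bar X_{-k}\|_F^2/k,\qquad K=\big((\bar X\bar X^\top+\bar\eta I)^+\big)^{1/2}.$$
For each column $\tilde x_j$ of $\tilde X$, compute $s_j=\|(GK)\tilde x_j\|^2$.

Draw $N$ independent indices with probabilities $p_j\propto s_j$, where $N$ is set below. Let $D$ be diagonal, with $D_{jj}$ the number of draws of $j$ divided by $Np_j$ (zero if $p_j=0$). Let $S$ be the sampling matrix with $SS^\top=D$. Since $\mathtt{nnz}(\tilde X)=O(\mathtt{nnz}(X))$ and $t=O(1)$, the time is $O(\mathtt{nnz}(X)+N)$ plus dense operations of order $k^{1+O(\alpha)}\mathrm{poly}(1/\xi)$.

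*Most scores are estimated well.* Fix $j$, let $z^*$ attain the minimum defining $\ell_j$, and let $g=x_j-Xz^*$. For any $z$, put $b=(X^\top X+\eta I)^{1/2}(z-z^*)$. The objective at $z$ equals $\ell_j+\|b\|^2/\eta$, and $x_j-Xz=g-Fb$.

Apply Fact 5 to $H=[\,g/\|g\|\ \ F\,]$, with a zero first column if $g=0$. Here $\|H\|_2^2\le2$ and $\|H\|_F^2\le3k$. So with probability at least $1-\varphi$, for all $b$,
$$\|\Pi(g-Fb)\|^2\ge\|g-Fb\|^2-\tfrac12(\|g\|^2+\|b\|^2).$$
Since $\|g\|^2/\eta\le\ell_j$, this implies
$$\tilde\ell_j:=\tilde x_j^\top(\tilde X\tilde X^\top+\eta I)^{-1}\tilde x_j=\min_z\ \|z\|^2+\|\Pi(x_j-Xz)\|^2/\eta\ \ge\ \ell_j/2 .$$

Call $j$ *bad* if $\tilde\ell_j<\ell_j/2$ or $s_j<\varphi^\alpha\|K\tilde x_j\|^2$, and *good* otherwise. Since $\Pr[\chi_t^2\le x]\le x^{t/2}$, each $j$ is bad with probability at most $2\varphi$. Let $\mu=\sum_{j\text{ bad}}\ell_j$.

By Fact 5 and Markov's inequality, the following all hold with probability at least $0.996$:

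- $\mu=O(k\varphi)$.
- $\frac12\tilde X\tilde X^\top\preceq\bar X\bar X^\top\preceq2\tilde X\tilde X^\top$.
- $\bar\eta=O(\eta)$. Indeed $k\bar\eta\le\|\Pi X_{-k}\Pi'^\top\|_F^2$, which has mean $\tau$.
- $\sum_js_j=O(k)$. Indeed, given the second item, its mean over $G$ is $t\|K\tilde X\|_F^2\le2t\|K\bar X\|_F^2\le4tk$.

By the second item, $\tilde x_j$ lies in the range of $\bar X$. With the third, this gives $\|K\tilde x_j\|^2=\Omega(\tilde\ell_j)$. So all good $j$ satisfy $p_j\ge\beta\ell_j$, where $\beta=\Theta(\varphi^\alpha/k)$. Condition on these events.

*The sampling errors.* Let $Q$ project onto the orthogonal complement of the top $5k$ left singular vectors of $X$. Then $\|QX\|_2^2\le\tau/(4k)$, and so $\|Qx_j\|^2\le2\eta\ell_j$. Let $E_j^\top$ be the rows of $E$. Consider the three sums
$$\sum_j(D_{jj}-1)f_jf_j^\top,\qquad\sum_j(D_{jj}-1)\|Qx_j\|^2,\qquad\sum_j(D_{jj}-1)f_jE_j^\top,$$
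measured in spectral norm, absolute value and Frobenius norm, respectively.

Since $\mathbb E|D_{jj}-1|\le2$, the bad indices contribute in expectation at most
$$2\mu,\qquad4\eta\mu,\qquad2\sqrt\mu\,\|E\|_F ,$$
the last by Cauchy–Schwarz. Over the good indices, each sum is a centered average of $N$ independent terms. By Fact 6 for the first, and by computing variances for the other two, the good indices contribute in expectation at most
$$O\Big(\sqrt{\tfrac{\log N}{\beta N}}\Big),\qquad\eta\sqrt{\tfrac{8k}{\beta N}},\qquad\frac{\|E\|_F}{\sqrt{\beta N}} .$$

Take $N$ to be a large constant times $\beta^{-1}\xi^{-2}\log(k/\xi)$, which is within the stated bound. By Markov's inequality, except with probability $0.006$, the three sums are at most $\xi$, $\xi k\eta$ and $\xi\|E\|_F$. This proves (a) and (c).

*The tail.* Part (b) is trivial if $\tau=0$. Otherwise write $\tau=\tau_1+\tau_2$, where $\tau_1=\sum_{k<i\le5k}\sigma_i(X)^2$ and $\tau_2=\|QX\|_F^2$. The bound on the second sum says $|\,\|QXS\|_F^2-\tau_2|\le\xi\tau$. Project $XS$ off the top $k$ left singular vectors of $X$, and apply (a) to the next $4k$. This gives
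$$\|(XS)_{-k}\|_F^2\le(1+\xi)\tau_1+4\xi\tau+\tau_2+\xi\tau\le(1+6\xi)\tau .$$
For the lower bound, if $\tau_1\ge\tau/2$, then (a) and the min-max principle give $\|(XS)_{-k}\|_F^2\ge(1-\xi)\tau/2-4\xi\tau\ge\tau/5$. If instead $\tau_2\ge\tau/2$, then
$$\|(XS)_{-k}\|_F^2\ge\|QXS\|_F^2-k\|QXS\|_2^2\ge\frac\tau2-\xi\tau-\frac{(1+\xi)\tau}4-\xi\tau\ge\frac\tau5 .\qquad■$$

**Lemma 14** *Let $A\ne0$ be symmetric, let $\tau=\|A_{-k}\|_F^2$, and let $\xi>0$ be below a small absolute constant. In time $O(\mathtt{nnz}(A))+k^{\omega+O(\alpha)}\mathrm{poly}(1/\xi)$ we can compute a sampling matrix $S$ with $N\le k^{1+O(\alpha)}\mathrm{poly}(1/\xi)$ columns, a matrix $\hat C\in\mathbb R^{r\times N}$ with $\mathrm{rk}(\hat C)=r$, and a symmetric $\hat M\in\mathbb R^{r\times r}$, such that the following holds with probability at least $0.97$.*

*There is $Z\in\mathbb R^{n\times r}$, with singular values $1\pm O(\xi)$, for which $AS=Z\hat C$. The matrices $M=Z^+A(Z^+)^\top$ and $E=A-ZMZ^\top$ satisfy:*

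- *(a) $\|A-ZYZ^\top\|_F^2=\|E\|_F^2+(1\pm O(\xi))\|M-Y\|_F^2$ for all $Y$;*
- *(b) $\|E\|_F^2+\Delta(M)\le(1+O(\xi))\Delta(A)$;*
- *(c) $\tau/6\le\|\hat C_{-k}\|_F^2\le(1+O(\xi))\tau$;*
- *(d) if $\tau>0$, then $\pm(M^2-\hat C\hat C^\top)\preceq O(\xi)(\hat C\hat C^\top+(\tau/k)I)$;*
- *(e) $\|\hat M-M\|_F\le O(\xi)\sqrt\tau$.*

**Proof:** Obtain $S$ from Lemma 13 applied to $A$. Let $C=AS$, so that $\mathtt{nnz}(C)\le\mathtt{nnz}(A)$. Let $V$ be an orthonormal basis of $\mathtt{colspace}(C)$, and $P=VV^\top$. We have
$$\|\bar PA\|_2^2\le2\xi\tau/k. \tag{8}$$
For $\tau>0$, this follows by multiplying the matrix inequality of Lemma 13(a) by $\bar P$ on both sides. For $\tau=0$, that inequality makes $CC^\top$ positive definite on $\mathtt{colspace}(A)$, so $\bar PA=0$.

Next apply Lemma 13 twice, independently, to $C^\top$ with rank parameter $N$. Call the results $S_1,S_2$, and let $D_i=S_iS_i^\top$. In these calls the tail is zero, so $F=WV^\top$ for some $W$ with singular values in $[1/\sqrt2,1]$. Parts (a) and (c) of that lemma give
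$$\|V^\top D_iV-I\|_2\le2\xi,\qquad\|V^\top(D_i-I)E^{(i)}\|_F\le2\xi\|E^{(i)}\|_F . \tag{9}$$
We use $E^{(2)}=A-PAP$ and $E^{(1)}=(A-PAP)D_2V$; the latter is independent of $S_1$. All three calls succeed with probability at least $0.97$.

Factor $S_1^\top C=Q\hat C$, where $Q$ has orthonormal columns and $\hat C$ has full row rank. Define $Z=C\hat C^+$, which is never formed explicitly. By (9), $\hat C$ and $C$ have the same kernel, so $Z\hat C=C$. Since $S_1^\top Z=Q$, (9) also shows that $Z$ has singular values $1\pm O(\xi)$. Let $\hat M$ be the symmetric part of
$$(S_1^\top Z)^+\,S_1^\top AS_2\,(Z^\top S_2)^+ .$$
Computing these matrices requires only extracting small submatrices of $A$ and doing dense operations on them. This gives the time bound.

Since $ZMZ^\top=PAP$, we have $E=A-PAP$ and $V^\top EV=0$. Part (a) is then the Pythagorean theorem. For (b), apply (a) to $Y=Z^+[A]_{\mathcal K}(Z^+)^\top\in\mathcal K$, and use Fact 7 with (8). Part (c) follows from Lemma 13(b) and $C=Z\hat C$.

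For (d), let $\eta=\tau/k$ and $J=Z^+A^2(Z^+)^\top$. As $\hat C=Z^+C$, Lemma 13(a) gives
$$\pm(\hat C\hat C^\top-J)\preceq\xi(J+2\eta I).$$
The matrix $(Z^+)^\top Z^+$ lies between $(1-O(\xi))P$ and $(1+O(\xi))P$. By (8), $APA$ lies between $A^2-2\xi\eta I$ and $A^2$. Therefore $\pm(M^2-J)\preceq O(\xi)(J+\eta I)$. The displayed bound also gives $J+\eta I\preceq2(\hat C\hat C^\top+\eta I)$, and (d) follows.

For (e), first note that by (8),
$$\|E\|_F^2\le2\|\bar PA\|_F^2\le2(\tau+k\|\bar PA\|_2^2)\le3\tau .$$
The difference $\hat M-M$ is the symmetric part of
$$(Z^\top D_1Z)^{-1}Z^\top D_1ED_2Z(Z^\top D_2Z)^{-1},$$
so its norm is $O(\|V^\top D_1ED_2V\|_F)$. Since $V^\top EV=0$,
$$V^\top D_1ED_2V=V^\top(D_1-I)ED_2V+V^\top E(D_2-I)V .$$
By (9) and the symmetry of $E$, we have $\|E(D_2-I)V\|_F\le2\xi\|E\|_F$. This bounds the second term, and shows $\|ED_2V\|_F\le(1+2\xi)\|E\|_F$. By (9) again, the first term is also $O(\xi)\|E\|_F$. ■

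## 5 Rank-k Symmetric and PSD Approximation

We now select columns from $\hat C$ and fit the middle matrix to $\hat M$. The two choices of $\mathcal K$ give Theorems 1 and 2.

**Theorem 15** *Fix $\alpha>0$. Given symmetric $A$, an integer $k\ge1$, and $\varepsilon,\delta\in(0,1]$, we can find a matrix $B$ of at most $\lceil(2+\delta)k/\varepsilon\rceil+k$ columns of $A$, and $U\in\mathcal K$, such that*
$$\|A-BUB^\top\|_F^2\le(1+\varepsilon)\Delta(A)$$
*with probability at least $9/10$. The time is $O(\mathtt{nnz}(A))+k^{\omega+\alpha}\mathrm{poly}(1/(\delta\varepsilon))$. The choice $\delta=\varepsilon/k$ gives $\lceil2k/\varepsilon\rceil+k+1$ columns in time $O(\mathtt{nnz}(A))+\mathrm{poly}(k/\varepsilon)$.*

**Proof:** Assume $A\ne0$. Let $q=\lceil(2+\delta)k/\varepsilon\rceil\le4k/\varepsilon$ and $c=k+q$. Let $\xi=c_0\delta\varepsilon$, for a small absolute constant $c_0$. The algorithm is as follows.

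1. Compute $S$, $\hat C$ and $\hat M$ by Lemma 14.
2. If $r\le c$, let the only candidate set $R$ index a basis of the columns of $\hat C$. Otherwise put $\gamma=\|\hat C_{-k}\|_F^2/q>0$, which satisfies (2), and draw $O(1/\delta)$ independent candidates $R$ by Lemma 11 applied to $\hat C$.
3. For each candidate compute $[P_R\hat MP_R]_{\mathcal K}$, where $P_R$ projects onto $\mathtt{colspace}(\hat C_R)$. Let $\hat Y$ be the one nearest to $\hat M$, and $\hat R$ its index set.
4. Return the columns $B$ of $A$ selected by $S_{\hat R}$, and $U=\hat B^+\hat Y(\hat B^+)^\top$, where $\hat B$ is $\hat C_{\hat R}$ with the scale factors of $S$ divided out.

The time bound follows from Lemmas 11 and 14, after dividing $\alpha$ by a constant. Assume the conclusions of Lemma 14. Then $B=Z\hat B$, so $BUB^\top=Z\hat YZ^\top$. Also $U\in\mathcal K$.

Let $Y_R=[P_RMP_R]_{\mathcal K}$. We claim that, with probability at least $0.99$, some candidate has
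$$\|M-Y_R\|_F^2\le\Delta(M)+(1-\delta/5)\varepsilon\tau. \tag{10}$$
If $r\le c$, then $P_R=I$ and this is clear. Otherwise $\tau>0$, and Lemma 14(c) gives $\tau/k\le24\gamma/\varepsilon$. By Lemma 14(d), Lemma 12 applies with $\zeta=O(\xi/\varepsilon)=O(c_0\delta)$. By Lemma 9, the nonnegative variable $\|M-Y_R\|_F^2-\Delta(M)$ has mean at most
$$2\kappa k\gamma\le(1+O(c_0\delta))\frac{2\varepsilon\tau}{2+\delta}\le(1+O(c_0\delta))(1-\delta/3)\varepsilon\tau .$$
By Markov's inequality, each candidate is at most $1+\delta/10$ times this bound with probability at least $\delta/11$. For small $c_0$, the claim follows.

Let $R$ satisfy (10). By the choice of $\hat Y$ we have $\|\hat M-\hat Y\|_F\le\|\hat M-Y_R\|_F$. Hence, by Lemma 14(e),
$$\|M-\hat Y\|_F\le\|M-Y_R\|_F+O(\xi)\sqrt\tau .$$
Both $\tau$ and $\|M-Y_R\|_F^2$ are $O(\Delta(A))$. So Lemma 14(a), (b) and (10) give
$$\|A-Z\hat YZ^\top\|_F^2\le\big(1+(1-\delta/5)\varepsilon+O(\xi)\big)\Delta(A).$$
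This is at most $(1+\varepsilon)\Delta(A)$ when $c_0$ is small enough. ■

## 6 One Column Set for All Ranks: a Sharper Quality Bound

If there is time for an eigendecomposition of $A$, the reduction of §4 can be skipped. The excess error then depends only on the tail of the singular values, and one distribution serves every $k$.

**Theorem 16** *Given symmetric $A$ and an integer $c\ge1$, in $O(n^\omega)$ time we can draw a matrix $B$ of at most $c$ columns of $A$ such that, for all $k\ge1$, all $0\le j<c$, and both choices of $\mathcal K$,*
$$\mathbb E\min_{U\in\mathcal K}\|A-BUB^\top\|_F^2\le\Delta(A)+\frac{2k}{c-j}\|A_{-j}\|_F^2 .$$

**Proof:** If $\mathrm{rk}(A)\le c$, take a basis of columns. Otherwise let $\gamma=\min_{0\le j<c}\|A_{-j}\|_F^2/(c-j)$. This is positive and satisfies (2) for $C=A$. Apply Lemma 12 with $M=A$ and $\zeta=0$, and then Lemma 9. ■

## 7 Matrices That Need Many Columns

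We show first that the column count is asymptotically optimal, and then that volume sampling does not achieve it. As in [24], the hard inputs for the first claim are low-rank perturbations of the identity. They are positive definite, so the bounds apply to both choices of $\mathcal K$.

Recall that $c^*(k,\varepsilon)$ is the least number of columns that suffices for every symmetric input. PSD inputs of rank exactly $k$ show that $c^*(k,\varepsilon)\ge k$.

**Lemma 17** *Let $c^*(k,\varepsilon)\le c\le n$, and let $V\in\mathbb R^{k\times n}$ have orthonormal rows. There is a set $R$ of size $c$ such that $V_RV_R^\top$ is invertible and*
$$2\big(\mathtt{tr}(V_RV_R^\top)^{-1}-k\big)\le\varepsilon(n-k).$$

**Proof:** Let $A=I+(t-1)V^\top V$ with $t>1$, so that $\Delta(A)=n-k$. Fix $R$ of size $c$, and let $P$ project onto $\mathtt{colspace}(A_R)$.

Choose orthonormal eigenvectors of $V_R^\top V_R$, with eigenvalues $s_1\ge\dots\ge s_c$, and pad them with zeros to vectors $x_i\in\mathbb R^n$. Since $A^p=I+(t^p-1)V^\top V$, the vectors $Ax_i$ are orthogonal and diagonalize the quadratic form of $A$. So the nonzero eigenvalues of $PAP$, in decreasing order, are
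$$\rho_i=\frac{1+(t^3-1)s_i}{1+(t^2-1)s_i}=t-\frac{(t-1)(1-s_i)}{1+(t^2-1)s_i}.$$
By (1), the excess error of $R$ is $\sum_{i\le k}(t^2-\rho_i^2)$. As $t\to\infty$ this tends to $2\sum_{i\le k}(1/s_i-1)$, which is infinite if $s_k=0$.

For each $t$, some $R$ has excess at most $\varepsilon(n-k)$. There are finitely many sets, so one of them works for arbitrarily large $t$. ■

**Theorem 18** *We have $2k/\varepsilon\le c^*(k,\varepsilon)\le\lceil2k/\varepsilon\rceil+k$. For every fixed $\varepsilon$, $c^*(k,\varepsilon)/k\to2/\varepsilon+1$ as $k\to\infty$.*

**Proof:** The upper bound is Theorem 16 with $j=k$.

To recover the lower bound of [24], let $k$ divide $n$, and let $V=\sqrt{k/n}\,[I_k\cdots I_k]$. Then $\mathtt{tr}\,V_RV_R^\top=ck/n$, so $\mathtt{tr}(V_RV_R^\top)^{-1}\ge kn/c$. Letting $n\to\infty$ in Lemma 17 gives $c\ge2k/\varepsilon$.

For the limit, fix $a$ with $1<a<1+2/\varepsilon$. We show that $c=\lceil ak\rceil$ columns do not suffice when $k$ is large. Since $2/(a-1)>\varepsilon$, we can fix a small $\beta>0$ and a large integer $b>\max\{a,4\}$ with
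$$2\Big((\sqrt b-2)^2\Big(\frac1{a-1}-3\beta\Big)-1\Big)>\varepsilon(b-1). \tag{11}$$

Let $n=bk$, let $G\in\mathbb R^{k\times n}$ be standard Gaussian, and put $V=(GG^\top)^{-1/2}G$. With probability at least $1-e^{-k/2}$, we have $\sigma_k(G)\ge\sqrt n-2\sqrt k$ [13]. In that case, for any $\nu>0$ and all $R$,
$$\mathtt{tr}(V_RV_R^\top)^{-1}\ge(\sqrt b-2)^2k\,\psi(G_R),\qquad\text{where }\psi(X)=\mathtt{tr}(XX^\top+\nu kI)^{-1}.$$

For a fixed $R$, the spectrum of $G_RG_R^\top/k$ converges to the Marchenko–Pastur law on $[(\sqrt a-1)^2,(\sqrt a+1)^2]$, under which $1/x$ has mean $1/(a-1)$ [17]. So we can fix $\nu$ such that $\mathbb E\,\psi(G_R)\ge1/(a-1)-2\beta$ for all large $k$.

The function $\sigma\mapsto1/(\sigma^2+\nu k)$ has derivative at most $(\nu k)^{-3/2}$ in absolute value. By Mirsky's inequality for singular values, $\psi$ is therefore $(\nu^{-3/2}/k)$-Lipschitz in the Frobenius norm. Gaussian concentration gives
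$$\Pr\Big[\psi(G_R)<\frac1{a-1}-3\beta\Big]\le\exp(-\beta^2\nu^3k^2/2).$$
There are at most $2^{bk}$ sets $R$. So for large $k$, some $G$ satisfies the bound on $\sigma_k(G)$ and has $\psi(G_R)\ge1/(a-1)-3\beta$ for every $R$. By (11), no set meets the conclusion of Lemma 17, and so $c<c^*(k,\varepsilon)$. ■

*Volume sampling* draws a set $R$ of size $c$ with probability proportional to $\det(A_R^\top A_R)$.

**Theorem 19** *Let $c=m^2$ for an integer $m\ge2$. There is a symmetric $A$ for which volume sampling of $c$ columns gives, with probability at least $1/2$,*
$$\min_{U\succeq0}\|A-A_RUA_R^\top\|_F^2=\Big(1+\tfrac13c^{-5/6}\Big)\|A-A_{1,+}\|_F^2 .$$

**Proof:** Let $T$ have order $m+1$, with eigenvalue $m^{1/6}$ on the all-ones vector and $-m^{1/2}$ on its orthogonal complement. Let $A=\mathrm{diag}(T,-I_{2c})$. Then $\|A-A_{1,+}\|_F^2=3c$ and $\|A\|_F^2=3c+c^{1/6}$.

Suppose $R$ omits column $i$ of $T$, and let $z$ be column $i$ of $T^{-2}$. Then
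$$z^\top Tz=(T^{-3})_{ii}=\frac{m^{-1/2}-m\cdot m^{-3/2}}{m+1}=0 .$$
Every $y$ in the span of the other columns of $T$ has $y^\top Tz=0$. If also $y^\top Ty>0$, then $T$ would be nonnegative on the plane spanned by $y$ and $z$. This is impossible, as $T$ has only one nonnegative eigenvalue. So $A$ is negative semidefinite on $\mathtt{colspace}(A_R)$, and the best PSD approximation there is $0$. Its error is the one stated.

It remains to bound the probability. The sets containing all columns of $T$ have total weight $\det(T^2)\binom{2c}{c-m-1}$. Those omitting exactly one have total weight $\det(T^2)\,\mathtt{tr}(T^{-2})\binom{2c}{c-m}$. This is at least as large, since $\mathtt{tr}(T^{-2})\ge1$. ■

## 8 Concluding Remarks

For fixed $k$ and $\varepsilon\to0$, Theorem 18 leaves an additive gap of $k$ columns. We have also not optimized the power of $1/\varepsilon$ in the running time. It would be interesting to know whether $(2+\delta)k/\varepsilon+k$ columns, together with the middle matrix, can be found in $O(\mathtt{nnz}(A))+\tilde O((k/\varepsilon)^\omega)$ time for fixed $\delta$.
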